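\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\zs}{z^{\sharp}}
\newcommand{\Zb}{\bar Z}

\title{\LARGE\bf When Threshold Policies Dominate in\\ Visibility-Aware Malware Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean-field model of Eshghi, Sarkar and Venkatesh, an attacker chooses between a visible, self-propagating malware variant and an invisible one that does not propagate. Single-threshold policies are known to be optimal in three special cases. We prove a dominance theorem that allows visibility costs, halting, adaptive defense and separable heterogeneous mixing together. Suppose that the force of infection is strictly unimodal in the visible traffic, and that the visibility cost is nondecreasing and is convex in the force of infection on its rising branch. Then for every policy there is one with single-threshold spreading controls that has infected at least as many nodes at every instant, at no greater total visibility cost. The damage can therefore be any monotone functional of the spread. For the homogeneous model without halting, with $C^1$ data and a force of infection that is constant on no interval, these conditions are also necessary for such dominance from all initial states and over all horizons. We also settle the open case of halting under a unimodal adaptive defense with no explicit visibility cost. The conjectured bang-bang structure fails for long horizons exactly when the force of infection peaks at a positive traffic level below the limiting level of unrestrained spread.
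\end{abstract}

\section{Introduction}

Malware that propagates by itself reaches many machines quickly, but its traffic can reveal the attack. To evaluate a defense against such malware, one needs to know how much damage an attacker can do for a given amount of visibility. Eshghi, Sarkar and Venkatesh \cite{ESV} formulated this as an optimal control problem. They proved that the attacker should distribute the self-propagating variant up to a threshold time, and only the non-propagating variant afterwards.

Their result assumes homogeneous mixing and a concave running damage, and it covers three separate cases:
\begin{enumerate}
\item a constant contact rate, no halting, and a convex visibility cost \cite[Theorem 2]{ESV};
\item a constant contact rate, halting, and a linear visibility cost \cite[Theorem 3]{ESV};
\item an affine or sigmoid adaptive contact rate, no halting, and no visibility cost \cite[\S IV-C]{ESV}.
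\end{enumerate}
They conjectured that the structure in the second case persists under adaptive defense, and they proposed heterogeneous populations as a further problem \cite[\S VI]{ESV}. In this paper we show that the threshold structure comes from a comparison between trajectories that does not involve the damage function at all, and we determine when that comparison holds.

\subsection{Problem Description}

We keep the four node types of \cite{ESV}. \emph{Susceptibles} are uninfected. \emph{Zombies} are infected and visible, and turn the susceptibles they meet into zombies. \emph{Passives} are infected and silent. A fixed set of \emph{germinators} executes the attacker's policy. A germinator may turn a susceptible into a zombie or a passive, or leave it alone. If \emph{halting} is available, it may also turn a zombie into a passive. The defender makes the contact rate a function $\beta(Z)$ of the zombie traffic $Z$.

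We let nodes differ in susceptibility and in the traffic they generate. Mixing is separable, the halting rate is the same for all nodes, and both the defense and the visibility cost $g(Z)$ depend on the total traffic. With $G$ the germinator traffic and $\gamma$ the relative spreading rate of zombies, the \emph{force of infection} available to the attacker is
\[
h(Z)=\beta(Z)(G+\gamma Z).
\]

\subsection{Results}

Our main result is Theorem \ref{thm:main}. Suppose that $h$ increases strictly up to a level $\zs$ and decreases strictly after it. Then any policy can be replaced by one whose spreading controls switch once, at the same time in all classes, and which leaves no more susceptibles in any class at any time. The replacement has no higher peak traffic. Its visibility cost is no higher \emph{simultaneously for all} continuous nondecreasing $g$ that are convex in $h$ on $[0,\zs]$.

This removes the concavity, smoothness and integral form of the damage, and permits deadlines and visibility budgets. It covers every convex increasing $g$ combined with every defense in \cite{ESV}, with or without halting.

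The halting control need not be bang-bang (Theorem \ref{thm:halt}). It is bang-bang, with the common threshold, if $h$ is increasing and $g$ is affine in $h$. If $h$ is strictly unimodal and $g\equiv0$, optimal trajectories have up to three phases: they grow the zombie population, suppress it, and finally hold it at $\zs$ by partial halting. The third phase occurs for all long horizons exactly when $\zs$ is positive and below the limiting traffic of unrestrained spread. This disproves the conjecture of \cite{ESV}.

Theorem \ref{thm:sharp} gives converses for the homogeneous model with $C^1$ data. Given unimodality, the condition on $g$ is necessary for dominance at every halting rate. Without halting, unimodality is itself necessary, provided that $h$ is constant on no interval.

\section{Literature Review}

The closest work is \cite{ESV}, from which we take the model, and we know of no later strengthening of its structural theorems. Its proofs use Pontryagin's Maximum Principle, as do related threshold results for maximum-damage attacks \cite{KSA}, patching in clustered networks \cite{EKSV}, and minimum-time eradication \cite{BBSG}. Park, Jang and Kim \cite{PJK} recently gave a sufficient condition for a single switch in minimum-time vaccination with state-dependent rates. Their control and objective differ from ours, and they require incidence to increase with prevalence, whereas our third phase arises because it does not.

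We use direct comparison instead, and the ingredients have precedents. Altman, Ba\c{s}ar and De Pellegrini \cite{ABD} compared trajectories to obtain threshold forwarding policies in delay tolerant networks. Measuring elapsed time along planar curves goes back to Miele \cite{Miele}; Molina and Rapaport \cite{MR} use this technique for epidemic peak minimization, where the optimum also has a constant-prevalence arc. Our holding phase resembles the most rapid approach paths of \cite{SS}. The reduction of separable heterogeneity to a single cumulative force of infection is known \cite{Nov,DI}. Finally, we use the majorization argument of Hardy, Littlewood and P\'olya \cite{HLP} and the least concave majorant from isotonic regression \cite{BBBB}. What is new here is the construction of one feasible policy that wins all the comparisons at once, together with the converses and the solution of the halting problem.

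\section{System Model and Objective Formulation}

\subsection{SGZP model with classes, halting and adaptive defense}

There are $n\ge1$ classes. Class $i$ has susceptibility $a_i>0$ and traffic weight $c_i>0$, and contains fractions $S_i,Z_i,P_i$ of susceptibles, zombies and passives. Put $S=(S_1,\dots,S_n)$ and $Z=\sum_i c_iZ_i$. For constants $G,\gamma>0$ and $\pi\ge0$, the dynamics on $[0,T]$ are
\begin{subequations}\label{eq:model}
\begin{align}
\dot S_i&=-\beta(Z)\,a_iS_i\,[G(u_{Z,i}+u_{P,i})+\gamma Z],\\
\dot Z_i&=\beta(Z)\,[a_iS_i(Gu_{Z,i}+\gamma Z)-\pi GZ_iu_h],\\
\dot P_i&=\beta(Z)\,[a_iS_iGu_{P,i}+\pi GZ_iu_h].
\end{align}
\end{subequations}
We assume $S_i(0)>0$ and $Z_i(0),P_i(0)\ge0$, and write $Z_0=Z(0)$ and $\Zb=\sum_ic_i(S_i+Z_i+P_i)(0)$. The function $\beta$ is positive and Lipschitz on $[0,\Zb]$.

A \emph{policy} $u$ consists of measurable controls $u_{Z,i},u_{P,i},u_h$ with values in $[0,1]$ and $u_{Z,i}+u_{P,i}\le1$. We identify policies that agree almost everywhere, ignoring $u_h$ when $\pi Z=0$. Each policy gives a unique solution, with $S_i>0$, $Z_i,P_i\ge0$ and $Z\le\Zb$. The pair $(S,Z)$, which we call the \emph{trajectory}, solves a closed system, because
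\begin{equation}\label{eq:Z}
\dot Z=\beta(Z)\Big[\sum_ic_ia_iS_i(Gu_{Z,i}+\gamma Z)-\pi GZu_h\Big].
\end{equation}

The \emph{homogeneous model} has $n=a_1=c_1=1$ and $\Zb=1-G$. It contains all three models of \cite{ESV}, with $\pi=0$ meaning no halting. Taking $\pi=0$ and $a_i,c_i$ proportional to degree gives the degree-based mean-field model of an uncorrelated network.

A \emph{threshold policy} is one for which there is $t^*\in[0,T]$ such that, for all $i$,
\[
(u_{Z,i},u_{P,i},u_h)=(1,0,0)\ \text{ on }[0,t^*),\qquad (u_{Z,i},u_{P,i})=(0,1)\ \text{ on }(t^*,T].
\]
It is a \emph{one-jump policy} if also $u_h=1$ on $(t^*,T]$. One-jump policies are those found in \cite{ESV}. When $\pi=0$ the two notions coincide.

\subsection{Key observations}

Define the \emph{clock} of a policy by
\[
y(t)=\int_0^th(Z(t'))\,dt',\qquad Y=y(T),
\]
and its \emph{profile} $z:[0,Y]\to[0,\Zb]$ by $z(y(t))=Z(t)$. The clock reads $\eta$ at time $\tau(\eta)=\int_0^\eta d\eta'/h(z(\eta'))$. Set
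\[
A(\eta)=Z_0+\sum_ic_iS_i(0)(1-e^{-a_i\eta}),\qquad
v(\eta,x)=\frac{x\,(\gamma A'(\eta)-\pi G)}{G+\gamma x}\quad(x\ge0).
\]
The derivative $A'$ is positive and decreases strictly to $0$. Hence $v$ is nonincreasing in $\eta$, and $v(\eta,x)<A'(\eta)$. Let
\[
\eta_c=\inf\{\eta\ge0:\gamma A'(\eta)\le\pi G\},
\]
so that $\eta_c=\infty$ exactly when $\pi=0$. Then $v\ge0$ for $\eta<\eta_c$ and $v\le0$ for $\eta\ge\eta_c$.

\begin{Lemma}\label{lem:clock}
\leavevmode
\begin{enumerate}
\item[(a)] Every policy satisfies $S_i(t)\ge S_i(0)e^{-a_iy(t)}$. Equality holds for all $i$ and $t$ if and only if $u_{Z,i}+u_{P,i}=1$ a.e.\ for all $i$.
\item[(b)] Every policy satisfies $z\le A$ and $z'\ge v(\eta,z)$ a.e. In real time, the latter reads $\dot Z\ge h(Z)v(y,Z)$.
\item[(c)] A Lipschitz function $Z:[0,T]\to[0,\Zb]$, with clock $y$, is the traffic of a threshold policy with threshold $t^*$ if and only if $Z=A(y)$ on $[0,t^*]$ and
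\begin{equation}\label{eq:feasible}
h(Z)v(y,Z)\le\dot Z\le\gamma\beta(Z)ZA'(y)\quad\text{a.e. on }(t^*,T].
\end{equation}
The trajectories of threshold policies form a compact set in the uniform norm, as do those of one-jump policies.
\item[(d)] A policy that has the trajectory of a one-jump policy equals that policy.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Integrate $\dot S_i/S_i=-a_ih(Z)+a_i\beta(Z)G(1-u_{Z,i}-u_{P,i})$.

(b) Each $S_i+Z_i$ is nonincreasing, so (a) gives $Z\le A(y)$. It also gives $\sum_ic_ia_iS_i\ge A'(y)$. Insert this and $u_{Z,i}\ge0$ in \eqref{eq:Z}.

(c) By (a), a threshold policy has $\dot Z=h(Z)A'(y)$ before $t^*$, and
\begin{equation}\label{eq:uh}
\dot Z=\beta(Z)Z\,(\gamma A'(y)-\pi Gu_h)
\end{equation}
after $t^*$. This proves necessity. Conversely, \eqref{eq:feasible} lets us choose a measurable $u_h\in[0,1]$ satisfying \eqref{eq:uh}. The functions $S_i(0)e^{-a_iy}$ and $Z$ then solve the closed system for this policy. For compactness, apply the Arzel\`a--Ascoli theorem along a subsequence on which the thresholds converge. The conditions above, in integrated form, pass to the limit. So does equality on the left of \eqref{eq:feasible}, which characterizes one-jump policies.

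(d) By (a), $u_{Z,i}+u_{P,i}=1$. By \eqref{eq:Z}, the trajectory determines $\sum_ic_ia_iS_iu_{Z,i}-\pi Zu_h$. This quantity takes its largest possible value before $t^*$ and its smallest after $t^*$, which determines the controls.
\end{proof}

We will often use the scalar \emph{comparison principle}, a consequence of Gronwall's inequality. Suppose that $x'=\Phi(r,x)$ and $z'\ge\Phi(r,z)$ a.e., with $\Phi$ uniformly Lipschitz in its second argument. Then each of the relations $x\le z$ and $x<z$ persists forward in $r$, and therefore $x\ge z$ persists backward. The same holds with all inequalities reversed.

\subsection{Utility Function}

The attacker's utility is
\begin{equation}\label{eq:J}
J=D(S)-\int_0^Tg(Z(t))\,dt,
\end{equation}
where $g$ is continuous and nondecreasing and $D$ is a real functional of the path $S(\cdot)$. We call $D$ \emph{monotone} if $D(\tilde S)\ge D(S)$ whenever $\tilde S_i(t)\le S_i(t)$ for all $i,t$. We call it \emph{strictly monotone} if this inequality is strict unless $\tilde S=S$. The damage in \cite{ESV} is $\int_0^Tf(1-G-S)\,dt$, which is strictly monotone for every continuous strictly increasing $f$. Discounting, terminal rewards and class-dependent values also fit this definition.

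Our hypothesis on the defense is the following.

\medskip\noindent\textbf{(H)} \emph{There is $\zs\in[0,\Zb]$ such that $h$ is strictly increasing on $[0,\zs]$ and strictly decreasing on $[\zs,\Zb]$.}
\medskip

Under (H), we call $g$ \emph{admissible} if $g=\varphi\circ h$ on $[0,\zs]$ for a convex function $\varphi$. This $\varphi$ is necessarily continuous and nondecreasing. No convexity is required above $\zs$.

\begin{Lemma}\label{lem:examples}
Let $\beta\in C^2$ be nonincreasing, with $1/\beta$ constant or strictly convex. Then (H) holds, and every continuous convex nondecreasing $g$ is admissible.
\end{Lemma}

\begin{proof}
Put $\rho=1/\beta$ and $N(x)=\gamma\rho(x)-(G+\gamma x)\rho'(x)$. Then $h'=N/\rho^2$ and $N'=-(G+\gamma x)\rho''$. Thus $N$ is a positive constant or is strictly decreasing, which gives (H). Where $N\ge0$, the quotient $N/\rho^2$ is nonincreasing. So $h$ is concave on $[0,\zs]$, its inverse there is convex, and so is $\varphi=g\circ h^{-1}$.
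\end{proof}

The constant, affine and sigmoid defenses of \cite{ESV} all satisfy the hypothesis of Lemma \ref{lem:examples}.

\subsection{Problem statement}

A policy is \emph{optimal} if it maximizes \eqref{eq:J}. For a given $g$, a policy $u^*$ \emph{dominates} $u$ if
\[
S_i^*(t)\le S_i(t)\ \text{ for all }i,t,\qquad\text{and}\qquad\int_0^Tg(Z^*)\,dt\le\int_0^Tg(Z)\,dt.
\]
A class of policies is \emph{complete} if, for every horizon and initial state, every policy is dominated by a member of the class. We ask when the threshold and one-jump classes are complete, and what this implies for optimal policies.

\section{Structural Results}

\subsection{Results for the spreading controls (proved in \S\ref{sec:proof})}

\begin{Theorem}\label{thm:main}
Assume (H), and let $n\ge1$ and $\pi\ge0$. For every policy $u$ there is a threshold policy $u^*$ such that:
\begin{enumerate}
\item[(i)] $S_i^*(t)\le S_i(t)$ for all $i$ and $t$;
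\item[(ii)] $\int_0^Tg(Z^*)\,dt\le\int_0^Tg(Z)\,dt$ for all admissible $g$;
\item[(iii)] $\max_tZ^*(t)\le\max_tZ(t)$;
\item[(iv)] if $S^*=S$, then $Z^*=Z$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor:opt}
Assume (H), and let $g$ be admissible and $D$ monotone. Then the supremum of $J$ over threshold policies equals its supremum over all policies, and it is attained if $D$ is continuous in the uniform norm. If $D$ is strictly monotone, every optimal policy has the trajectory of a threshold policy. If moreover $\pi=0$, every optimal policy is one-jump.
\end{Corollary}

\begin{proof}
By (i) and (ii), $J(u^*)\ge J(u)$, and attainment follows from Lemma \ref{lem:clock}(c). If $u$ is optimal and $D$ is strictly monotone, then $S^*=S$. Apply (iv) and Lemma \ref{lem:clock}(d).
\end{proof}

The policy $u^*$ depends on neither $D$ nor $g$. The structural conclusions therefore survive any collection of upper bounds on admissible visibility costs, on the peak traffic, or on the susceptible fractions at given times. For $\pi>0$ they must in general be stated for trajectories, because creating extra zombies can be offset exactly by extra halting.

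\subsection{Results for the halting control (proved in Appendix \ref{app:halt})}\label{sec:halt}

We first describe two one-parameter families of profiles. For $s\ge0$, let
\[
x_s=A\ \text{ on }[0,s],\qquad x_s'=v(\eta,x_s)\ \text{ on }(s,\infty).
\]
This is the profile of the one-jump policy that switches when its clock reads $s$. It is nondecreasing up to $\max(s,\eta_c)$ and nonincreasing afterwards. Under (H), define
\begin{equation}\label{eq:w}
w_s(\eta)=\max\Big\{x_s(\eta),\ \min\big(\zs,\max_{[0,\eta]}x_s\big)\Big\}.
\end{equation}
Let $k_s$ be the first $\eta\ge\max(s,\eta_c)$ with $x_s(\eta)\le\zs$, or $\infty$ if there is none. Then $w_s=x_s$ up to $k_s$, and $w_s$ is constant from $k_s$ on. We call this last part the \emph{holding phase}.

Put $\tau_s(\eta)=\int_0^\eta d\eta'/h(w_s(\eta'))$, let $y_s$ be the inverse of $\tau_s$, and let $W_s(t)=w_s(y_s(t))$. By Lemma \ref{lem:clock}(c), $W_s$ is the traffic of a threshold policy, which we call a \emph{three-phase policy}. It acts as a one-jump policy until the holding phase, and then uses
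\[
u_h(t)=\frac{\gamma}{\pi G}\sum_ic_ia_iS_i(t).
\]

\begin{Theorem}\label{thm:halt}
Assume (H) and $\pi>0$, and let $D$ be strictly monotone.
\begin{enumerate}
\item[(a)] Suppose that $\zs=\Zb$ and $g=\kappa h+\mathrm{const}$ with $\kappa\ge0$. Then the one-jump class is complete, and every optimal policy is one-jump.
\item[(b)] Suppose that $g\equiv0$. Then every optimal policy has the trajectory of a three-phase policy. If the holding phase begins before $T$, its level is $\zs$. Every optimal policy is one-jump if $\zs\notin(0,A(\infty))$, and also if $T\max h\le\eta_c$.
\item[(c)] Suppose that $g\equiv0$ and $0<\zs<A(\infty)$. There is $T_0$, independent of $T$ and $D$, such that for $T>T_0$ every optimal policy has $Z=\zs$ on $[T_0,T]$, and no one-jump policy is optimal.
\end{enumerate}
\end{Theorem}

For the damage used in \cite{ESV}, optimal policies exist by Corollary \ref{cor:opt}, so (c) refutes the conjecture made there. By (b), the problem still reduces to a search over one scalar.

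Corollary \ref{cor:opt} and part (a) contain the one-jump structure in all three cases of \cite{ESV}. That paper also shows $t^*<T$ in its first two cases, which we do not assert for general $D$. One-jump and three-phase policies are piecewise continuous, so these conclusions also apply to the piecewise continuous controls used there.

\subsection{Necessity of the hypotheses (proved in Appendix \ref{app:sharp})}

\begin{Theorem}\label{thm:sharp}
Consider the homogeneous model with fixed $G,\gamma,\pi$. Let $\beta,g\in C^1$, with $g$ nondecreasing.
\begin{enumerate}
\item[(a)] Under (H), the threshold class is complete if and only if $g$ is admissible.
\item[(b)] Let $\pi=0$, and let $h$ be constant on no interval. The threshold class is complete if and only if (H) holds and $g$ is admissible.
\item[(c)] Let $\pi>0$, and let (H) hold with $\zs>0$. The one-jump class is complete if and only if $\zs=\Zb$ and $g$ is an affine function of $h$.
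\end{enumerate}
If either class is not complete, there are a horizon, an initial state and a continuous strictly monotone $D$ for which none of its members is optimal.
\end{Theorem}

For constant $\beta$, completeness of the one-jump class thus requires exactly a convex $g$ without halting and an affine $g$ with halting. These converses concern all monotone damages. We do not claim them for the narrower family of running integrals.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsubsection{Proof outline}
Fix a policy $u$, with $y,Y,z,\tau$ as above. By Lemma \ref{lem:clock}(a), any threshold policy with clock $y^*\ge y$ satisfies (i). We find a three-phase policy with such a clock, and lower its threshold until the two clocks touch. Before the contact we compare visibility costs by majorization, and after it we compare the traffic pointwise. In the holding phase we replace the constant traffic by a nonincreasing one where needed.

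We use two properties of the profiles.
\begin{itemize}
\item[(P1)] The functions $x_s(\eta)$ and $w_s(\eta)$ are continuous in $(s,\eta)$ and nondecreasing in $s$. Both are less than $A(\eta)$ for $\eta>s$.
\item[(P2)] The function $\min(w_s(\eta),\zs)$ is nondecreasing in $\eta$.
\end{itemize}
Property (P1) follows from $v<A'$, $A'>0$, continuous dependence and the comparison principle. Property (P2) holds because $\min(w_s(\eta),\zs)=\min(\zs,\max_{[0,\eta]}x_s)$.

\subsubsection{A three-phase policy that is never behind}

\begin{Lemma}\label{lem:sandwich}
There is $\sigma\in[0,Y]$ such that $w_\sigma(\eta)$ lies in the closed interval between $z(\eta)$ and $\zs$ for every $\eta\in[0,Y]$. In particular, $h(w_\sigma)\ge h(z)$. Moreover, $\sigma=0$ or $A(\sigma)\le\zs$.
\end{Lemma}

\begin{proof}
Comparison gives $x_0\le z$. If $Z_0\ge\zs$, then $w_0=\max(x_0,\zs)$, and $\sigma=0$ works.

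Let $Z_0<\zs$. Put $m=\min(\zs,\max z)$, and let $\eta_m$ be the first point at which $z=m$. The continuous function $s\mapsto\max_{[0,\eta_m]}x_s$ is at most $m$ at $s=0$, and equals $A(\eta_m)\ge m$ at $s=\eta_m$. Choose $\sigma\in[0,\eta_m]$ where it equals $m$. Then $A(\sigma)\le m\le\zs$.

This maximum is attained at $\eta_p=\min(\eta_m,\max(\sigma,\eta_c))$, and $x_\sigma(\eta_p)=m\ge z(\eta_p)$. Backward comparison on $[\sigma,\eta_p]$, together with $z\le A$ on $[0,\sigma]$, gives
\[
z\le x_\sigma=w_\sigma\le m\quad\text{on }[0,\eta_p].
\]
On $[\eta_p,\eta_m]$, formula \eqref{eq:w} gives $w_\sigma=m\ge z$.

Since $x_\sigma(\eta_m)\le z(\eta_m)$, forward comparison gives $x_\sigma\le z$ on $[\eta_m,Y]$. Hence $w_\sigma=\max(x_\sigma,m)$ on that interval. If $m<\zs$, then $z\le m=w_\sigma$ there. If $m=\zs$, then at each point either $w_\sigma=\zs$ or $\zs<w_\sigma=x_\sigma\le z$.
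\end{proof}

\subsubsection{Choice of the threshold}

\begin{Lemma}\label{lem:touch}
There are $0\le s\le\eta_1\le Y$ such that
\[
\tau_s\le\tau\ \text{ on }[0,Y],\qquad\tau_s(\eta_1)=\tau(\eta_1),\qquad w_s(\eta_1)\le z(\eta_1).
\]
If $\eta_1>0$, then also $w_s\le\zs$ on $[0,\eta_1]$.
\end{Lemma}

\begin{proof}
Let $L_r=\tau-\tau_r$. The set of $r\ge0$ with $L_r\ge0$ on $[0,Y]$ is closed and contains $\sigma$. Let $s$ be its least element. If $s=0$, take $\eta_1=0$.

Suppose $s>0$, so that $A(s)\le A(\sigma)\le\zs$. For each $r<s$, the function $L_r$ is negative at some point. That point exceeds $r$, because $L_r=L_s$ on $[0,r]$. Letting $r\uparrow s$ and passing to a subsequence produces a zero of $L_s$ in $[s,Y]$. Let $\eta_1$ be the first such zero.

Suppose that $w_s>\zs$ somewhere in $[0,\eta_1]$. Since $w_s\le\zs$ on $[0,s]$, there is $\eta'\in[s,\eta_1)$ with $w_s(\eta')=\zs$. By (P1) and (P2), $\zs\le w_s\le w_\sigma$ on $[\eta',\eta_1]$. There we have $h(w_s)\ge h(w_\sigma)\ge h(z)$, so $L_s$ is nondecreasing. This forces $L_s(\eta')=0$, contrary to the choice of $\eta_1$.

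Finally, $L_s$ is nonnegative and $C^1$, and vanishes at $\eta_1>0$. Its left derivative there is at most $0$, which means $h(z(\eta_1))\ge h(w_s(\eta_1))$. As $w_s(\eta_1)\le\zs$, hypothesis (H) excludes $z(\eta_1)<w_s(\eta_1)$.
\end{proof}

Fix this $s$, and write $W=W_s$ and $t_1=\tau(\eta_1)$. In real time, the lemma says
\begin{equation}\label{eq:touch}
y_s\ge y\ \text{ on }[0,T],\qquad y_s(t_1)=y(t_1)\ge s,\qquad W(t_1)\le Z(t_1).
\end{equation}
Put $\tilde Z=\min(Z,\zs)$ and $q=h(\tilde Z)$. Then $q\ge h(Z)$, and $\varphi(q)=g(\tilde Z)\le g(Z)$ for every admissible $g$.

\subsubsection{Time interval leading up to $t_1$}
Suppose $t_1>0$. By Lemma \ref{lem:touch} and (P2), $W$ is nondecreasing and at most $\zs$ on $[0,t_1]$. So $p=h(W)$ is nondecreasing there, and $g(W)=\varphi(p)$. By \eqref{eq:touch}, for $t\le t_1$,
\[
\int_t^{t_1}p=y_s(t_1)-y_s(t)\le y(t_1)-y(t)\le\int_t^{t_1}q.
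\]
For any real $\theta$, the subset of $[0,t_1]$ on which $p>\theta$ is empty or is an interval with endpoints $t$ and $t_1$. In the latter case,
\[
\int_0^{t_1}(p-\theta)^+=\int_t^{t_1}(p-\theta)\le\int_t^{t_1}(q-\theta)\le\int_0^{t_1}(q-\theta)^+,
\]
and in the former the outer inequality is trivial. On a compact interval, a continuous nondecreasing convex function is a uniform limit of constants plus nonnegative combinations of the functions $(\cdot-\theta)^+$. Therefore
\begin{equation}\label{eq:first}
\int_0^{t_1}g(W)\le\int_0^{t_1}\varphi(q)\le\int_0^{t_1}g(Z).
\end{equation}

\subsubsection{Time interval from $t_1$ to the holding phase}
Let $t_2=\min\{T,\max(t_1,\tau_s(k_s))\}$. On $(t_1,t_2)$ we have $\dot W=h(W)v(y_s,W)$. Since $y_s\ge y$ and $v$ is nonincreasing in its first argument,
\[
\dot Z\ge h(Z)v(y,Z)\ge h(Z)v(y_s,Z).
\]
Comparison, starting from \eqref{eq:touch}, gives
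\begin{equation}\label{eq:second}
W\le Z,\quad\text{and hence}\quad g(W)\le g(Z),\quad\text{on }[t_1,t_2].
\end{equation}
If $t_2=T$, set $Z^*=W$. Then (i) and (ii) follow from \eqref{eq:touch}--\eqref{eq:second}. This is always the case when $\pi=0$.

\subsubsection{Time interval after $t_2$}
Suppose $t_2<T$. On $[t_2,T]$, the function $W$ equals a constant $\zeta\le\tilde Z(t_2)$, and $y_s(t_2)\ge\eta_c$.

Let $Q(t)=\int_{t_2}^tq$, and let $\hat Q$ be its least concave majorant on $[t_2,T]$. The contact set $K=\{\hat Q=Q\}$ is closed and contains both endpoints. On each component of its complement, $\hat Q$ is affine, with slope equal to the mean of $q$ over that component. At a point of $K\cap(t_2,T)$, the concave function $\hat Q$ touches the $C^1$ function $Q$ from above, so it is differentiable with derivative $q$. Thus $\hat Q'$ exists throughout $(t_2,T)$ and extends to a continuous nonincreasing function on $[t_2,T]$. Its values lie in the range of $q$, and $\hat Q'(t_2)\ge q(t_2)$.

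Define $R:[t_2,T]\to[0,\zs]$ by $h(R)=\hat Q'$. Then $R$ is continuous and nonincreasing, and $R(t_2)\ge\zeta$. It equals $\tilde Z$ on $K\cap(t_2,T)$ and is locally constant off $K$. It is also Lipschitz. Indeed, its increment over a closed subinterval of $(t_2,T)$ is zero if the subinterval misses $K$. Otherwise it equals the increment of $\tilde Z$ between the first and last contact points in the subinterval.

Let $t_3$ be the first time at which $R=\zeta$, or $T$ if there is none. Since $R$ is locally constant off $K$, we have $t_3\in K$. Set
\[
Z^*=W\ \text{ on }[0,t_3],\qquad Z^*=R\ \text{ on }(t_3,T].
\]
This is a Lipschitz function that does not depend on $g$. Let $y^*$ be its clock.

\emph{Spread.} Up to $t_3$ we have $y^*=y_s\ge y$. For $t>t_3$,
\[
y^*(t)=y_s(t_3)+\hat Q(t)-\hat Q(t_3)\ge y(t_3)+Q(t)-Q(t_3)\ge y(t).
\]

\emph{Feasibility.} Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. On $K\cap(t_2,T)$, the function $R$ equals $Z$ or the constant $\zs$. So at almost every $t>t_2$,
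\begin{equation}\label{eq:dichotomy}
\text{either}\quad\dot Z^*=0,\qquad\text{or}\quad Z^*=Z\ \text{ and }\ \dot Z^*=\dot Z.
\end{equation}
In the first case, $\dot Z^*\ge h(Z^*)v(y^*,Z^*)$ because $y^*\ge\eta_c$. In the second, the same inequality follows from Lemma \ref{lem:clock}(b) and $y^*\ge y$. The upper bound in \eqref{eq:feasible} holds because $\dot Z^*\le0$. By Lemma \ref{lem:clock}(c), $Z^*$ is the traffic of a threshold policy. This proves (i).

\emph{Visibility.} On $[t_2,T]$ we have $Z^*=\min(\zeta,R)\le R$. Jensen's inequality on each component of the complement of $K$ gives
\[
\int_{t_2}^Tg(Z^*)\le\int_{t_2}^T\varphi(\hat Q')\le\int_{t_2}^T\varphi(q)\le\int_{t_2}^Tg(Z).
\]
Together with \eqref{eq:first} and \eqref{eq:second}, this proves (ii).

\subsubsection{The peak and the case of equality}
The function $Z^*$ is nondecreasing on $[0,t_1]$ and nonincreasing on $[t_2,T]$. It therefore attains its maximum in $[t_1,t_2]$, and \eqref{eq:second} gives (iii).

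Suppose that $S^*=S$. Lemma \ref{lem:clock}(a) gives $y^*\le y$. Hence $y^*=y$, and $h(Z^*)=h(Z)$ everywhere. If $Z^*\neq Z$, let $(t',t'')\subset(0,T)$ be a maximal interval on which they differ. By (H), they lie strictly on opposite sides of $\zs$ throughout this interval. They agree at $t'$, so $Z^*(t')=\zs$. There are three cases.
\begin{itemize}
\item If $t'<t_1$, then $Z^*=\zs$ on $[t',t_1]$, since $Z^*$ is nondecreasing and at most $\zs$ there.
\item If $t_1\le t'<t_2$, then $\zs\le Z^*\le Z$ on $[t',t_2]$, by (P2) and \eqref{eq:second}.
\item If $t'\ge t_2$, then $Z^*=\zs$ on $(t',t'')$, by \eqref{eq:dichotomy}.
\end{itemize}
Each case is a contradiction, which proves (iv). \hfill$\square$

\section{A Worked Example}

Consider the homogeneous model with the parameters of \cite[Fig.~4]{ESV}:
\[
\beta(Z)=\frac1{1+e^{100(Z-0.01)}},\qquad\gamma=1.4,\qquad G=0.001,\qquad S(0)=0.999.
\]
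Take $g\equiv0$ and any strictly monotone $D$, and add halting with any $\pi\in(0,1]$. The sign of $h'(x)$ is that of $1.4+(1.3-140x)e^{100x-1}$. This is positive at $x=0.015$ and negative at $x=0.016$, so $\zs$ lies between these values.

It follows that $\max h<0.024$, while $\eta_c=\ln(\gamma S(0)/(\pi G))>7$. At the horizon $T=15$ used in \cite{ESV}, Theorem \ref{thm:halt}(b) shows that every optimal policy is one-jump, as conjectured. However, $0<\zs<A(\infty)=0.999$. By Theorem \ref{thm:halt}(c), no one-jump policy is optimal once $T$ is large enough. Optimal trajectories then end with about $1.5\%$ of the nodes held as zombies, which a threshold policy achieves with $u_h=\gamma S/(\pi G)$.

\section{Future Directions}

Our proof relies on one clock driving every class. It does not cover non-separable contact matrices, class-dependent halting rates, or visibility weights that differ from the traffic weights. Patching is also outside the model. With halting and a general admissible $g$, Theorem \ref{thm:main} gives the form of the spreading controls but leaves $u_h$ to be optimized after the threshold, and it would be useful to bound the number of its phases. We also do not know whether (H) is necessary for completeness of the threshold class when $\pi>0$.

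\appendices

\section{Proof of Theorem \ref{thm:halt}}\label{app:halt}

\subsection{Visibility cost affine in $h$}

Fix a policy. On $[0,Y]$ we have $x_0\le z\le A=x_Y$, and $h$ is increasing. By continuity there is $s\in[0,Y]$ with $\int_0^Yd\eta/h(x_s)=T$. We have $x_s\ge z$ on $[0,s]$, and once $x_s<z$ this relation persists. Hence the function
\[
\eta\longmapsto\int_0^\eta\Big(\frac1{h(z)}-\frac1{h(x_s)}\Big)
\]
is first nondecreasing and then nonincreasing. It vanishes at $0$ and at $Y$, so it is nonnegative.

The one-jump policy with profile $x_s$ therefore has $y^*\ge y$ and $y^*(T)=y(T)$. Thus $S^*\le S$, and the two visibility costs are equal, since $\int_0^Tg(Z)\,dt=\kappa y(T)+\mathrm{const}\cdot T$. This proves completeness.

If the original policy is optimal, then $S^*=S$, and so $y^*=y$. As $h$ is injective, $Z^*=Z$. Lemma \ref{lem:clock}(d) completes part (a).

\subsection{No explicit visibility cost}

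Let $g\equiv0$ and let $u$ be optimal. Take $\sigma$ from Lemma \ref{lem:sandwich}. Then $y_\sigma\ge y$, so the three-phase policy leaves no more susceptibles than $u$. By optimality the susceptible paths agree, and Lemma \ref{lem:clock}(a) gives $y_\sigma=y$. Hence $h(w_\sigma)=h(z)$ on $[0,Y]$. Since $w_\sigma$ lies between $z$ and $\zs$, hypothesis (H) gives $w_\sigma=z$.

Suppose that $k_\sigma<Y$ and that the holding level is below $\zs$. That level is then the peak value $x_\sigma(\max(\sigma,\eta_c))$, which depends continuously on the parameter. By (P1), for $s$ slightly larger than $\sigma$ we have $w_\sigma\le w_s\le\zs$ everywhere, and $w_s=A>w_\sigma$ on $(\sigma,s]$. As $\sigma\le k_\sigma<Y$, it follows that $y_s\ge y$ and $y_s\ne y$ on $[0,T]$. This contradicts optimality, so the holding level is $\zs$.

If $\zs=0$, then $w_\sigma=x_\sigma$. If $\zs\ge A(\infty)$, the level $\zs$ is never reached, so no holding phase begins before $T$. If $T\max h\le\eta_c$, then $Y\le\eta_c\le k_\sigma$. In each case $z=x_\sigma$ on $[0,Y]$, and $u$ is one-jump by Lemma \ref{lem:clock}(d). This proves (b).

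\subsection{Long horizons}

Let $0<\zs<A(\infty)$, and let $\bar s$ be the least $s\ge0$ with $A(s)\ge\zs$. Lemma \ref{lem:sandwich} gives $\sigma\le\bar s$. For large $\eta$ and all $x\in[0,\Zb]$,
\[
v(\eta,x)\le-\frac{\pi Gx}{2(G+\gamma\Zb)},
\]
so $x_{\bar s}(\eta)\to0$. Choose $k\ge\max(\bar s,\eta_c)$ with $x_{\bar s}(k)\le\zs$. By (P1), $k_\sigma\le k$.

Put $T_0=k/\min h$, which depends on neither $T$ nor $D$. If $T>T_0$, the holding phase of an optimal trajectory has begun by time $T_0$, and its level is $\zs$ by (b).

A one-jump policy cannot keep $Z$ at a positive constant on an interval. Before its threshold, $\dot Z>0$. After it, $\dot Z=\beta(Z)Z(\gamma A'(y)-\pi G)$, and the last factor is strictly decreasing. This proves (c). \hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Sufficiency follows from Theorems \ref{thm:main} and \ref{thm:halt}(a), so we prove necessity. The policies that we construct satisfy $u_Z+u_P=1$, as do threshold policies. For such policies, $S^*\le S$ is equivalent to $y^*\ge y$.

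\subsection{Admissibility}

Assume (H), and suppose that $\varphi=g\circ(h|_{[0,\zs]})^{-1}$ is not convex. Its graph then rises above one of its chords, whose slope is some $\kappa\ge0$. Put $\psi=g-\kappa h$. By the mean value theorem there are $0<z_1<z_2<\zs$ with $\psi'(z_1)>0>\psi'(z_2)$.

Start from $Z_0=z_1$ and $P(0)=0$. The policy that always creates zombies and never halts has traffic $Z^0$ solving $\dot Z^0=h(Z^0)(\Zb-Z^0)$, which increases to $\Zb$. Let $y^0$ be its clock. Define $\omega$ by
\[
\dot\omega=\big[h'(Z^0)(\Zb-Z^0)-h(Z^0)\big]\omega+h(Z^0),\qquad\omega(0)=1,
\]
and note that $\omega>0$.

Let $z_3=\inf\{x>z_1:\psi'(x)<0\}$. Then $z_1<z_3<z_2$, and the integral of $\omega\psi'(Z^0)$ up to the time when $Z^0=z_3$ is positive. Points with $\psi'<0$ occur arbitrarily close to $z_3$ on its right. We can therefore choose $T$ such that
\begin{equation}\label{eq:chooseT}
Z^0(T)<\zs,\qquad\psi'(Z^0(T))<0,\qquad\int_0^T\omega\,\psi'(Z^0)\,dt>0.
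\end{equation}

Let $u^\varepsilon$ create passives on $[0,\varepsilon]$ and zombies afterwards, with $u_h\equiv0$. With $\nu=\beta(z_1)GS(0)>0$, we have
\[
P^\varepsilon(\varepsilon)=\nu\varepsilon+o(\varepsilon),\qquad Z^\varepsilon(\varepsilon)=Z^0(\varepsilon)-\nu\varepsilon+o(\varepsilon).
\]
After time $\varepsilon$, $\dot Z^\varepsilon=h(Z^\varepsilon)(\Zb-P^\varepsilon(\varepsilon)-Z^\varepsilon)$. Differentiable dependence on the initial value and the parameter gives $Z^\varepsilon=Z^0-\nu\varepsilon\omega+o(\varepsilon)$ uniformly on $[\varepsilon,T]$. On $[0,\varepsilon]$ the difference is $O(\varepsilon)$. By \eqref{eq:chooseT}, for small $\varepsilon>0$,
\begin{equation}\label{eq:gain}
\int_0^T\psi(Z^\varepsilon)\,dt<\int_0^T\psi(Z^0)\,dt.
\end{equation}

Suppose that each $u^\varepsilon$ is dominated by a threshold policy, with traffic $Z^*$ and threshold $t^*$ depending on $\varepsilon$. We claim that $t^*\to T$ as $\varepsilon\to0$.

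For $r\in[0,T]$, let $U_r$ solve $\dot U=\gamma\beta(U)U(\Zb-U)$ with $U_r(r)=Z^0(r)$. Below $\Zb$ this vector field is strictly smaller than that of $Z^0$, so $U_r<Z^0$ on $(r,T]$. We have $Z^*=Z^0$ up to $t^*$. Since $S^*\le\Zb-Z^*$, comparison gives $Z^*\le U_{t^*}$ afterwards. All these values are below $\zs$, so
\[
y^0(T)-y^\varepsilon(T)\ge y^0(T)-y^*(T)\ge\int_{t^*}^T\big(h(Z^0)-h(U_{t^*})\big)\,dt.
\]
The left side tends to $0$. The right side is a continuous function of $t^*$ that is positive for $t^*<T$. This proves the claim.

Trajectories are uniformly Lipschitz. So for small $\varepsilon$, on $[t^*,T]$, both $Z^*$ and $Z^0$ lie in an interval around $Z^0(T)$ on which $\psi$ is decreasing. As $Z^*\le Z^0$, we obtain $\int_0^T\psi(Z^*)\ge\int_0^T\psi(Z^0)$. On the other hand, dominance gives
\[
\int_0^T\psi(Z^*)=\int_0^Tg(Z^*)-\kappa y^*(T)\le\int_0^T\psi(Z^\varepsilon).
\]
These two inequalities contradict \eqref{eq:gain}, which proves (a).

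\subsection{Unimodality}

Let $\pi=0$, let $h$ be constant on no interval, and suppose that (H) fails. Then there are $z_1<z_2$ in $(0,\Zb)$ with $h'(z_1)<0<h'(z_2)$. Write $I=[z_1,z_2]$ for this first interval. The set $\{h'\ne0\}$ is dense. By repeatedly splitting at such a point in the middle third, we find pairs in $I$ with the same signs and with $z_2-z_1$ arbitrarily small.

Start from $Z_0=z_1$ and $P(0)=0$. The always-passive policy has $\dot Z=\gamma\beta(Z)ZS$. On $[0,1]$ this is bounded below by a positive constant, uniformly for $z_1\in I$. For a close enough pair, its traffic therefore reaches $z_2$ at some time $t'>0$.

Let $u$ create passives until $t'$ and zombies from then until $T=t'+\varepsilon$. Just after $t'$, its traffic exceeds the always-passive traffic, and $h$ is increasing near $z_2$. For small $\varepsilon$ its clock at time $T$ is larger, so the threshold policy with $t^*=0$ does not dominate it.

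A threshold policy with $t^*>0$ has $Z^*>Z$ just after time $0$, and $h$ is decreasing near $z_1$. So $y^*<y$ at small positive times, and this policy does not dominate $u$ either. Thus completeness implies (H), and (b) follows from (a).

\subsection{One-jump policies with halting}

Assume the hypotheses of (c), and suppose that the one-jump class is complete. By (a), $g$ is admissible.

If $\zs<\Zb$, take $P(0)=0$, so that $A(\infty)=\Zb$. Take $T>T_0$ and a policy maximizing $-\int_0^TS\,dt$, which exists by Corollary \ref{cor:opt}. A dominating one-jump policy would also maximize this quantity, contrary to Theorem \ref{thm:halt}(c). Hence $\zs=\Zb$.

Suppose that $\varphi$ is not affine. Then there is $\zeta\in(0,\Zb)$ such that $\varphi$ is affine on no neighborhood of $h(\zeta)$. Take $Z_0=\zeta$ and $0<S(0)\le\min(\pi G/\gamma,\Zb-\zeta)$. Then $\eta_c=0$, and by Lemma \ref{lem:clock}(c) some threshold policy has $Z\equiv\zeta$.

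Consider a one-jump policy that dominates it. We must have $t^*>0$, since otherwise $Z^*<\zeta$ at all positive times. The range of $Z^*$ thus contains a right neighborhood of $\zeta$. Let $\kappa\ge0$ be the right derivative of $\varphi$ at $h(\zeta)$, and put
\[
\chi(x)=g(x)-g(\zeta)-\kappa\,(h(x)-h(\zeta))\ge0.
\]
Dominance gives
\[
0\ge\int_0^Tg(Z^*)\,dt-Tg(\zeta)=\int_0^T\chi(Z^*)\,dt+\kappa\,(y^*(T)-y(T)).
\]
Both terms on the right are nonnegative, so both vanish. In particular, $\chi=0$ on the range of $Z^*$. By the choice of $\zeta$, this range contains no point below $\zeta$. Hence $y^*(T)>y(T)$, and so $\kappa=0$. The convex nondecreasing function $\varphi$ is then constant to the left of $h(\zeta)$. Thus $\chi$ vanishes on a full neighborhood of $\zeta$, a contradiction. This proves (c).

\subsection{An objective that separates}

Suppose that, for some horizon and initial state, no member of one of the two classes dominates a policy $u$ with trajectory $(S,Z)$. On the trajectories of that class, define the continuous functions
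\[
E(S^*)=\max_t\,(S^*(t)-S(t))^+,\qquad\Delta(Z^*)=\int_0^T\big(g(Z^*)-g(Z)\big)\,dt.
\]
At each such trajectory, $E>0$ or $\Delta>0$. The open sets $\{ME+\Delta>1/M\}$, for $M=1,2,\dots$, therefore increase and cover the class. By Lemma \ref{lem:clock}(c), one of them covers it. For this $M$, let
\[
D(\tilde S)=-ME(\tilde S)-\frac1{MT}\int_0^T\tilde S\,dt.
\]
This functional is continuous and strictly monotone. Since $S^*-S\ge-1$, every member $u^*$ of the class satisfies $J(u)-J(u^*)\ge ME+\Delta-1/M>0$. \hfill$\square$

\end{document}
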